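# Location and shape of overlapping elliptical populations, estimated from a central region

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Asymmetric contamination, elliptical mixtures, identifiability, truncated samples, redescending estimating functions, polynomial time.

*AMS 2020 subject classifications:* Primary 62H12; secondary 62F35, 62H30, 68Q32.

## ABSTRACT

A distribution on $\mathbb R^m$, $m\ge2$, is assumed to agree with a mixture of $k$ elliptical laws in a central region only. The components may overlap, and each has its own unknown generator. Suppose that the region is convex and has probability greater than $\frac12$, and that no component is locally a polynomial there. Then, in fixed dimension, all centres and shapes can be estimated at rate $n^{-1/2}$, with the region and $k$ unknown and the tails arbitrary.

The main result concerns high dimensions. Here $k$ is fixed, the components are normal scale mixtures, and the arbitrary tails lie outside a known convex set. Within that set the sample may be truncated by an unknown set with algebraic boundary of fixed degree. Under polynomial bounds on the parameters, their separation and the visible mass of each component, the centres and shapes are computed to accuracy $\eta$ with time and sample size polynomial in $m$ and $1/\eta$. For normal components the full covariance matrices are obtained. No such bound holds for statistical query algorithms if arbitrary tails are allowed outside an unknown slab.

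## RÉSUMÉ

On considère une loi qui ne coïncide avec un mélange de lois elliptiques que dans une région centrale. En dimension fixe $m\ge2$, on estime les centres et les formes à la vitesse $n^{-1/2}$ si cette région, inconnue, est convexe et de probabilité supérieure à $\frac12$, et si aucune composante n'y est localement polynomiale. En grande dimension, on les calcule en temps polynomial pour un nombre fixe de mélanges d'échelle gaussiens, sous des conditions quantitatives de bornitude, de séparation et de masse visible. La contamination est alors extérieure à un convexe connu, et une troncature algébrique inconnue de degré fixe est permise.

## 1. INTRODUCTION AND SUMMARY

The minimax variance theory of Huber (1964) requires symmetric contamination. Collins (1976, 1982) showed that symmetry is needed only in the centre of the distribution, provided that the influence function vanishes in the tails. Wiens and Zheng (1986) extended this to multivariate location and scatter. Their density is elliptical within an ellipsoid and arbitrary outside, and they estimate its centre and its shape, that is, its normalized scatter matrix. They also point out that their initial estimator needs very large samples and is difficult to compute.

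A second population which overlaps the first destroys even the central symmetry. In this paper we allow such asymmetry in the centre as well as in the tails. We ask whether the central region alone determines the location and shape of every population, and whether these can be computed when the dimension is large.

Most work on mixtures uses the whole distribution. Holzmann, Munk, and Gneiting (2006) prove identifiability for specified families of elliptical generators. Hunter, Wang, and Hettmansperger (2007) treat two or three translates of an unknown symmetric law on the line. Moitra and Valiant (2010) and Belkin and Sinha (2010) learn normal mixtures in polynomial time for fixed $k$, and Kalavasis et al. (2026) treat certain heavy-tailed location mixtures. These algorithms project the data onto a few dimensions. That step fails here, because a projection of the data in a region is no longer an elliptical mixture.

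The closest results are those on truncated samples. Daskalakis et al. (2018) learn one normal law truncated to a known set. For unknown sets, the running times of Kontonis, Tzamos, and Zampetakis (2019) and of Lee, Mehrotra, and Zampetakis (2024) have exponents which grow with the accuracy required. Fully polynomial bounds are known for one normal law and an unknown half-space or axis-parallel box (Lee, Mehrotra, and Zampetakis 2024; Liu et al. 2026). For mixtures, Nagarajan and Panageas (2020) analyze the EM algorithm with two components of known covariance, and Tai and Aragam (2023) learn censored univariate mixtures with a common known variance. We know of no earlier polynomial-time method for truncated normal mixtures with unknown covariances in high dimensions.

Section 2 shows that polynomials are the only obstacle to identifying the parameters from an open set. Section 3 constructs $\sqrt n$-consistent estimators in fixed dimension, for an unknown convex region of probability greater than $\frac12$ and arbitrary tails. Section 4 contains the main result, Theorem 4.1. It gives a polynomial-time estimator for a fixed number of normal scale mixtures, under bounds on the parameters, their separation and their visible masses. The data may be arbitrary outside a known convex set, and truncated by an unknown set with algebraic boundary of fixed degree. Section 5 gives a computational lower bound when the region containing the arbitrary tails is unknown.

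The method has two parts. First, products of infinitesimal rotations remove elliptical components whatever their generators, and so yield unbiased redescending estimating equations. Second, all but a bounded number of the unknowns in these equations, including the boundary of the region, are replaced by free polynomials. This leaves linear programs, and we prove that no false solutions are introduced.

Several ingredients have precedents. Liu and Moitra (2021) remove normal components one at a time by differential operators. Lasserre and Putinar (2015) and Bréhard, Joldes, and Lasserre (2019) use the polynomial defining a boundary to remove boundary terms from moment identities. Matching estimates across nearby directions is due to Kalai, Moitra, and Valiant (2010). The relations in Theorem 2.1 are abelian relations in the sense of web geometry (Pereira and Pirio 2015), and the theorem has an analogue for ridge functions (Buhmann and Pinkus 1999).

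## 2. THE MODEL AND IDENTIFIABLE PARAMETERS

Let $m\ge2$. A parameter is a pair $\theta=(\mu,\Sigma)$ with $\Sigma$ positive definite and $\operatorname{tr}\Sigma=m$. Put $q_\theta(x)=(x-\mu)'\Sigma^{-1}(x-\mu)$. An *elliptical component* is a nonnegative integrable function $g(q_\theta(x))$. Its weight is absorbed into $g$, and neither smoothness nor moments are assumed.

We observe a random sample from a distribution $P$ whose restriction to a set $W$, the *window*, has density

$$p=\sum_{j=1}^k p_j,\qquad p_j=g_j\circ q_{\theta_j},\tag{2.1}$$

with distinct $\theta_j$. In Sections 2 and 3, $W$ is open, $P$ is arbitrary off $W$, and we assume:

**(C)** No $p_j$ agrees almost everywhere with a polynomial on a nonempty open subset of $W$.

Every nonzero component which is analytic away from its centre satisfies (C). The condition strengthens the nonconstancy assumption of Wiens and Zheng.

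EXAMPLE 2.1. The restriction $m\ge2$ is needed. On the line, the normal mixture $\frac23\phi(x+1)+\frac13\phi(x-1)$ has centres $-1$ and $1$. Written as $\frac13\phi(x+1)+\frac13\{\phi(x+1)+\phi(x-1)\}$, it has centres $-1$ and $0$.

EXAMPLE 2.2. Excluding constants is not enough. For $|e|<1$, the sum $(1-|x-e|^2)_++(1-|x+e|^2)_+$ equals $2(1-|e|^2-|x|^2)$ near the origin. The direction of $e$ cannot be seen there.

THEOREM 2.1. *Let $\theta_1,\dots,\theta_K$ be distinct, and let $f_j=g_j\circ q_{\theta_j}$ be real and locally integrable. If $\sum f_j=0$ almost everywhere on a connected open set, then each $f_j$ agrees almost everywhere on that set with a polynomial.*

*Consequently, two representations (2.1) of $P$ which satisfy (C), and whose windows intersect, have the same set of parameters.*

Windows of probability greater than $\frac12$ always intersect. At probability $\frac12$ they may be disjoint and carry unrelated components, as in Example 2.2(i) of Wiens and Zheng.

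### 2.1. Operators which Remove a Component.

Choose affine coordinates $x=(x_1,x_2,y)$, with $y\in\mathbb R^{m-2}$. Put $z=x_1+ix_2$, $\partial=\partial/\partial z$ and $\bar\partial=\partial/\partial\bar z$. Our operators differentiate only in $x_1$ and $x_2$, so they commute with functions of $y$. Derivatives are taken in the sense of distributions, and $F^*$ denotes the formal transpose of $F$.

A real polynomial of degree at most two can be written as

$$h=c|z|^2+\operatorname{Re}(az^2)+2\operatorname{Re}(bz)+(\text{a function of }y),\tag{2.2}$$

with $c\in\mathbb R$ and $a\in\mathbb C$ constant, and $b$ affine in $y$. With $R=z\partial-\bar z\bar\partial$, define

$$L_h=(\bar\partial h)\partial-(\partial h)\bar\partial=cR-az\bar\partial-b\bar\partial+\bar b\partial+\bar a\bar z\partial.\tag{2.3}$$

Thus $2iL_hf$ is the Jacobian determinant $\partial(h,f)/\partial(x_1,x_2)$. Say that $f$ has *mode* $\nu$ if $Rf=\nu f$. The five terms on the right of (2.3) change the mode by $0,2,1,-1,-2$ respectively.

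Suppose that $h$ is a positive multiple of some $q_\theta$. There is then a complex coordinate $w$, real-affine in $x$, with $h=|w|^2+(\text{a function of }y)$. For fixed $y$, the map $z\mapsto w$ has Jacobian $\omega(h)=(c^2-|a|^2)^{1/2}$. In the coordinate $w$ we have $L_h=\omega(h)R_w$, and every other $L_{h'}$ again has the form (2.3).

A function of $h$ has mode zero in $w$. After $N$ operators $L_{h'}$ have been applied, it is a sum of modes between $-2N$ and $2N$. It is then annihilated by

$$A_N(h)=\prod_{|\nu|\le2N}\{L_h-\nu\omega(h)\}=L_h\prod_{\nu=1}^{2N}\{L_h^2-\nu^2(c^2-|a|^2)\}.$$

Put $N_0=0$, $N_j=5N_{j-1}+1$, and

$$D(h_1,\dots,h_K)=A_{N_{K-1}}(h_K)\cdots A_{N_1}(h_2)A_{N_0}(h_1).\tag{2.4}$$

This is a product of $N_K$ first-order factors, the rightmost being $L_{h_1}$. Its coefficients are polynomials in those of the $h_j$. If $h_j$ is a positive multiple of $q_\theta$, then $D$ annihilates every $g\circ q_\theta$, whatever the other $h_i$ may be.

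The next lemma describes what such a product does to a component which it was not built to remove.

LEMMA 2.2. *Let $Rf=0$. Let $F$ be a product of $N$ factors $L_{h_i}-\lambda_i$, where the $\lambda_i$ are constants and $h_i$ has coefficients $a_i,b_i,c_i$. Let $I\subset\{1,\dots,N\}$, $M=N+|I|$, and*

$$\Pi=\prod_{|\nu|\le2N,\ \nu\ne M}\frac{R-\nu}{M-\nu}.$$

*Then*

$$\Pi Ff=(-1)^N\prod_{i\in I}a_i\prod_{i\notin I}b_i\;z^{|I|}\bar\partial^Nf+F'f.\tag{2.5}$$

*Here $F'$ is a sum of products of one term from each factor, and each product contains a term $-a_iz\bar\partial$ with $i\notin I$.*

*Proof.* Expand $F$ by (2.3). The operator $\Pi$ retains exactly those products which raise the mode by $M$. In a product containing no $a_i$ with $i\notin I$, the factors in $I$ raise the mode by at most two and the others by at most one. The total is $M$ only when all these maxima are attained. Since $z$ and $\bar\partial$ commute, that product is the first term of (2.5). ∎

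LEMMA 2.3. *Let $f=g\circ q_\theta$ be locally integrable, and suppose that none of $h_1,\dots,h_N$ lies in the span of $1$ and $q_\theta$. Coordinates can be chosen so that the following holds for all constants $\lambda_i$. If $\prod_i(L_{h_i}-\lambda_i)f=0$ on a connected open set $G$, then $f$ is almost everywhere a polynomial on $G$.*

*Proof.* Take coordinates in which $q_\theta=|x|^2$, and rotate them. If the Hessian of $h_i$ is not a multiple of the identity, then $a_i\neq0$ for almost every rotation. Otherwise $a_i=0$ and $\nabla h_i(0)\ne0$, so $b_i$ is a nonzero constant for almost every rotation. Fix a rotation suitable for all $i$, and let $I=\{i:a_i\ne0\}$.

Now $F'=0$. Since $\Pi$ is a differential operator, (2.5) gives $z^Mg^{(N)}(|x|^2)=0$ on $G\setminus\{0\}$. Every sphere of positive radius about the origin which meets $G$ does so at a point with $z\ne0$. Hence $g^{(N)}=0$ on the interval $\{|x|^2:x\in G\setminus\{0\}\}$. ∎

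*Proof of Theorem 2.1.* The case $K=1$ is trivial. Otherwise $D(q_{\theta_2},\dots,q_{\theta_K})$ annihilates $f_2,\dots,f_K$, and hence annihilates $f_1$ on the given set. Apply Lemma 2.3, and argue in the same way for each $f_j$.

For the second assertion, subtract the two representations on a common ball and collect terms with equal parameters. A component whose parameter occurs in only one of them would violate (C). ∎

## 3. ROOT-$n$ CONSISTENT ESTIMATORS

Let $P_n$ be the empirical distribution. A *fit of order* $k'$ consists of an open convex set $W'$ with $P_n(W')\ge\frac12$, and a sum $p'$ of $k'$ elliptical components. Its discrepancy is

$$\Delta=\sup\Big\{\Big|P_n(A)-\int_Ap'\Big|:\ A\subset W'\text{ a parallelepiped}\Big\}.$$

Let $\hat k$ be the least order of a fit with $\Delta\le n^{-1/4}$. Among fits of that order, choose one whose discrepancy $\hat\Delta$ is within $1/n$ of the infimum, and let $\hat\theta_j$ be its parameters. If no such fit exists, define the estimates arbitrarily. Probabilities are outer probabilities where necessary.

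THEOREM 3.1. *Fix $m\ge2$ and a distribution $P$ satisfying (2.1) and (C), with $W$ open and convex and $P(W)>\frac12$. Then $\hat k=k$ with probability tending to one and, after relabelling, $\hat\theta_j-\theta_j=O_P(n^{-1/2})$ for every $j$.*

*Proof.* For an open axis-parallel cube $G\subset W$, let $d_G(p')$ be the supremum of $|\int_A(p-p')|$ over axis-parallel boxes $A\subset G$. Writing $\psi\in C_c^\infty(G)$ as the integral of its mixed derivative gives

$$\Big|\int\psi\,(p-p')\Big|\le\|\partial_1\cdots\partial_m\psi\|_{L^1}\,d_G(p').\tag{3.1}$$

We claim that there is $c_G>0$ such that, if $p'$ has order $k'\le k$ and $d_G(p')<c_G$, then after relabelling

$$k'=k,\qquad\max_j|\theta_j'-\theta_j|\le d_G(p')/c_G.\tag{3.2}$$

Suppose not, and take counterexamples $p^{(l)}$ with $c_G=1/l$. Represent $\theta$ by the positive multiple of $q_\theta$ having unit norm in the space of quadratics modulo constants. This is a diffeomorphism onto an open subset of the unit sphere. Denote the true representatives by $h_j$. Passing to a subsequence, we may assume that $k'$ is constant and that the fitted representatives $h_i^{(l)}$ converge. The operator

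$$D_l=D(h_1^{(l)},\dots,h_{k'}^{(l)},h_2,\dots,h_k)$$

annihilates $p^{(l)}$ and $p_2,\dots,p_k$. By (3.1), for each $\psi\in C_c^\infty(G)$,

$$\int p_1D_l^*\psi=O\{d_G(p^{(l)})\}.\tag{3.3}$$

This holds in any fixed coordinates, so we may use those supplied by Lemma 2.3 for the limiting quadratics.

No fitted limit equals $-h_1$, since the limits are convex. If none equals $h_1$, the limit of (3.3) contradicts Lemma 2.3 and (C). The same applies to every $h_j$. Hence $k'=k$, and we may label so that $h_j^{(l)}\to h_j$.

We may also suppose that the largest error occurs at $j=1$. Write $h_1^{(l)}=\alpha_lh_1+t_le_l$, where $t_l>0$ and $e_l$ is a unit vector orthogonal to $h_1$, and assume that $e_l\to e$. The failure of (3.2) gives $d_G(p^{(l)})/t_l\to0$. The rightmost factor of $D_l$ acts on $p_1$ as $t_lL_{e_l}$. Divide (3.3) by $t_l$ and pass to the limit. A product formed from $e,h_2,\dots,h_k$ then annihilates $p_1$ on $G$, again contradicting Lemma 2.3. This proves (3.2).

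It remains to find a cube in both windows. Put $4\epsilon=P(W)-\frac12$, and choose an open ball $K_0$ with $P(K_0)>1-\epsilon$. With probability tending to one, every admissible $W'$ has $P_n(W\cap W'\cap K_0)\ge2\epsilon$.

As $p$ is integrable, there is $s>0$ such that each slab of width $s$ meets $W\cap K_0$ in $P$-mass less than $\epsilon$. Slabs form a Vapnik–Chervonenkis class, so with probability tending to one all the corresponding empirical masses are less than $2\epsilon$. The convex set $W\cap W'\cap K_0$ then lies in no such slab. By John's ellipsoid theorem it contains a ball of radius $s/(3m)$. It therefore contains one of a fixed finite family of cubes $G\subset W$.

Parallelepipeds also form a Vapnik–Chervonenkis class, so the supremum $Z_n$ of $|P_n-P|$ over them is $O_P(n^{-1/2})$. With probability tending to one, $(W,p)$ is a fit with discrepancy at most $Z_n\le n^{-1/4}$. Then $\hat k\le k$, and the chosen fit has $d_G\le Z_n+\hat\Delta=o_P(1)$. By (3.2), $\hat k=k$. Consequently $\hat\Delta\le Z_n+1/n$, and (3.2) gives the rate. ∎

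## 4. POLYNOMIAL-TIME ESTIMATORS

The dimension now varies. The integers $k,\ell\ge1$ are fixed and known, and $B\ge2$ is a known number which may depend on $m$. Let $\phi_{j,s}$ be the $N(\mu_j,s\Sigma_j)$ density. We assume:

**(A1)** $C$ is a convex Borel subset of the ball $\{|x|\le B\}$, known through a membership oracle. $S$ is an unknown open set whose boundary lies in the zero set of a nonzero polynomial $Q$ of degree at most $\ell$. The distribution $P$ has density $1_S\,p$ on $C$ and is arbitrary off $C$. The window is $W=C\cap S$.

**(A2)** $p_j=\int\phi_{j,s}\,dH_j(s)$, where $H_j$ is an unknown finite measure on $(0,\infty)$.

**(A3)** $|\mu_j|\le B$, $B^{-1}I\le\Sigma_j\le BI$, and $|\mu_i-\mu_j|+\|\Sigma_i-\Sigma_j\|\ge1/B$ for $i\ne j$.

**(A4)** $H_j([1/B,B])\le B$ and $\displaystyle\int_{[1/B,B]}\int_W\phi_{j,s}(x)\,dx\,dH_j(s)\ge1/B$.

By the *normal case* we mean that $p_j=\pi_j\phi_{j,1}$ with $\pi_j>0$, and that the normalization $\operatorname{tr}\Sigma_j=m$ is dropped.

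THEOREM 4.1. *Assume (A1)–(A4), and let $0<\eta<1$. There is a randomized algorithm which uses at most $(mB/\eta)^{c(k,\ell)}$ observations, oracle calls and arithmetic operations, and which with probability at least $0.9$ returns estimates satisfying, after relabelling,*

$$\max_j\{|\hat\mu_j-\mu_j|+\|\hat\Sigma_j-\Sigma_j\|\}\le\eta.$$

*There is also such an algorithm in the normal case, where the $\Sigma_j$ are the covariance matrices. In that case, if $S=\mathbb R^m$, the weights $\pi_j$ are also estimated to within $\eta$.*

REMARKS.

(1) Up to null sets, (A1) permits any Boolean combination of a fixed number of polynomial inequalities of fixed degree. Thus $S$ may be an unknown ellipsoid, a union of several, or the complement of such a union. For a purely truncated sample, take $C$ to be a large ball and absorb the normalizing constant into the $H_j$.

(2) Assumption (A2) covers normal, $t$, Cauchy, Laplace and elliptical stable laws. The types may differ between components and need not be known. Assumption (A4) requires each component to be visible in the window. The window need not contain the centres or a majority of the data.

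(3) The exponent $c(k,\ell)$ grows very rapidly with $k$. No claim of practical speed or asymptotic efficiency is made. Arbitrary generators are covered by Theorem 3.1, but not by Theorem 4.1.

### 4.1. Preliminaries.

We write $\mathrm{poly}$ for a bound $(mB)^c$, where $c$ depends only on $k$ and $\ell$ and may change from line to line. A number is *moderate* if it is bounded by $\mathrm{poly}$. A polynomial, or a differential operator with polynomial coefficients, is moderate if its degree and order are bounded in terms of $k$ and $\ell$ and its coefficients are moderate. Let $\|f\|$ be the largest modulus of a coefficient of the polynomial $f$.

Carbery and Wright (2001) proved that, for a normal vector $X$ and a nonzero real polynomial $f$ of degree at most $d$,

$$\Pr\{|f(X)|\le t\,(\mathscr Ef(X)^2)^{1/2}\}\le c_0\,d\,t^{1/d},$$

with $c_0$ absolute. Suppose that the mean, covariance and inverse covariance of $X$ are moderate, and that $d$ is bounded. Expansion in Hermite polynomials gives $\|f\|\le\mathrm{poly}\cdot(\mathscr Ef(X)^2)^{1/2}$. Hence, for any prescribed moderate $T_0$,

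$$\Pr\{|f(X)|\ge\|f\|/\mathrm{poly}\}\ge1-1/T_0.\tag{4.1}$$

This extends to complex $f$ by taking real and imaginary parts.

The algorithm begins by moving the origin to a standard normal point. With probability at least $0.99$ this point is moderate and, by (4.1), $|Q(0)|\ge\|Q\|/\mathrm{poly}$ in the new coordinates. We may therefore suppose that **$Q$ is moderate and $Q(0)=1$**.

### 4.2. Derivation of the Equations.

Fix a plane through the origin, and orthonormal coordinates in which it is $\{y=0\}$. Let $h_j$ be the multiple of $q_{\theta_j}$ with $c=1$ in (2.2). Denote its other coefficients by $a_j$ and $b_j(y)$. Our first aim is to estimate

$$\kappa_j^*=(a_j,b_j(0))\in\mathbb C^2,\qquad j=1,\dots,k.$$

These numbers describe the restrictions of the quadratics to the plane. No observation need lie near the plane.

*The cutoff.* Put $\rho=1/(10B^3)$. Let $C_\rho$ be the set of $x$ for which the four points $x\pm\rho e_1\pm\rho e_2$ lie in $C$. Let $K_\rho$ be a fixed smooth probability density on the plane, rescaled to have support in $(-\rho,\rho)^2$. Define

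$$\chi(x)=\int1_{C_\rho}(x-v)K_\rho(v)\,dv.$$

Write $\nabla^\gamma$ for partial derivatives in $(x_1,x_2)$. By convexity, $\chi=1$ on $C_{2\rho}$, and all $\nabla^\gamma\chi$ vanish off $C$. Those of bounded order are bounded by $\mathrm{poly}$.

The set $\{x\in C:x+v\notin C\}$ meets each line parallel to $v$ in length at most $|v|$. For $s\ge1/B$, the conditional densities of $\phi_{j,s}$ on lines are at most $B/\sqrt{2\pi}$. Hence $C\setminus C_{2\rho}$ has $\phi_{j,s}$-mass at most $5\rho B$, and (A4) gives

$$\int_{[1/B,B]}\int_{S\cap C_{2\rho}}\phi_{j,s}\,dx\,dH_j(s)\ge\frac1{2B}.\tag{4.2}$$

*The unknown boundary.* Put $N=N_k$, $N'=N_{2k-1}$ and $r=8N'$. All derivatives of $Q^r$ of order less than $r$ vanish on the boundary of $S$. Thus $1_SQ^r$ is $r-1$ times continuously differentiable, and its derivatives are those of $Q^r$ multiplied by $1_S$.

Let $f$ be a polynomial, and let $F$ be an operator in $(x_1,x_2)$ of order less than $r$ with coefficients polynomial in $x$. Integration by parts for each fixed $y$ gives

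$$\int F^*(fQ^r\chi)\,dP=\sum_{j=1}^k\int\!\!\int_SfQ^r\chi\;F\phi_{j,s}\,dx\,dH_j(s).\tag{4.3}$$

The $j$th term equals $\int_Wp_j\,F^*(fQ^r\chi)$. Its modulus is at most $\sup|F^*(fQ^r\chi)|$, since $\int_Wp_j\le1$.

*The linear equations.* A candidate is a $k$-tuple $\kappa$ of pairs $(a,b)\in\mathbb C^2$ with $|a|\le1$ and $b$ moderate, the bound being large enough to include $\kappa^*$. Let $D_\kappa$ be the operator (2.4) for the corresponding quadratics $|z|^2+\operatorname{Re}(az^2)+2\operatorname{Re}(bz)$. For $t\in\mathbb C^k=\mathbb R^{2k}$, let $\kappa+t$ be obtained by adding $t$ to the $b$-coordinates. Expand

$$D_{\kappa+t}=\sum_{|\alpha|\le N}t^\alpha D_{\kappa,\alpha}.$$

Call a family $u=(u_\alpha)$ of real polynomials in $x$ *admissible* if their degrees are at most $(\ell+1)r$, their coefficients obey a fixed moderate bound, and

$$u_0(0)=1,\qquad u_\alpha(0)=0\quad(\alpha\ne0).\tag{4.4}$$

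The bound is chosen so that the following family is admissible:

$$u_\alpha^*=Q^r\,t(y)^\alpha,\qquad t(y)=\big(b_j(y)-b_j(0)\big)_{j\le k}.$$

For $|\beta|\le(2\ell+2)r$ and $|\gamma|\le5N'$, define

$$\Psi_{\beta\gamma}(\kappa,u)=\sum_\alpha\int(\nabla^\gamma D_{\kappa,\alpha})^*(u_\alpha x^\beta\chi)\,dP.\tag{4.5}$$

Since $\sum_\alpha t(y)^\alpha D_{\kappa^*,\alpha}=D(h_1,\dots,h_k)$ annihilates every $\phi_{j,s}$, (4.3) gives

$$\Psi_{\beta\gamma}(\kappa^*,u^*)=0.\tag{4.6}$$

These are the estimating equations. Their integrands vanish off $C$, and they are linear in $u$.

Each $\Psi_{\beta\gamma}$ is a linear combination of the moments

$$\int x^{\beta'}\nabla^{\gamma'}\chi\,dP\tag{4.7}$$

of bounded order, with coefficients polynomial in $\kappa$ and linear in $u$. There are $\mathrm{poly}$ such moments. If $X\sim P$ and $V$ is independent and uniform on $(-\rho,\rho)^2$, then (4.7) is the expectation of

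$$4\rho^2X^{\beta'}1_{C_\rho}(X-V)\nabla^{\gamma'}K_\rho(V).$$

This variable is bounded by $\mathrm{poly}$ and needs four oracle calls. By Hoeffding's inequality, $\mathrm{poly}/\epsilon^2$ observations estimate all the moments to within $\epsilon$, with failure probability below any prescribed $1/\mathrm{poly}$. Let $\hat\Psi$ be the resulting estimate of $\Psi$.

Let $\kappa$ run over a grid. *Accept* $\kappa$ if some admissible $u$ makes the real and imaginary parts of every $\hat\Psi_{\beta\gamma}(\kappa,u)$ at most $\xi$ in modulus. This is a linear program of polynomial size. Its data may be rounded to the accuracy $\xi/\mathrm{poly}$ used below.

LEMMA 4.2. *Let $0<\delta<1$, and suppose that the $\kappa_j^*$ are at mutual distances greater than $2\delta$. Let $\xi=\{\delta/(mB)\}^{c}$, with $c=c(k,\ell)$ sufficiently large. Suppose that the mesh and the errors in (4.7) are at most $\xi/\mathrm{poly}$. Then some grid point is accepted, and every accepted $\kappa$ satisfies $\max_j|\kappa_j-\kappa_j^*|\le\delta$ after relabelling.*

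The proof is given in the Appendix. The grid has real dimension $4k$, so the cost for one plane is polynomial in $mB/\delta$.

### 4.3. Proof of Theorem 4.1.

Fix a unit vector $v$, and put

$$\tilde q_j(x)=\frac{q_{\theta_j}(x)-q_{\theta_j}(0)}{v'\Sigma_j^{-1}v}.$$

The parameter $\theta_j$ is recovered from $\tilde q_j$ by matrix inversion and normalization of the trace. This map has a moderate Lipschitz constant within distance $1/\mathrm{poly}$ of $\tilde q_j$. Hence (A3) gives $\|\tilde q_i-\tilde q_j\|\ge1/\mathrm{poly}$ for $i\ne j$.

Draw a standard normal vector $\zeta$. By (4.1), with probability at least $0.99$ it is moderate and the values $\tilde q_j(\zeta)$ are separated by $1/\mathrm{poly}$. Take $\sigma=1/\mathrm{poly}$ small enough that these values remain separated, and in the same order, at all the points

$$\zeta,\qquad\zeta+\sigma e_i,\qquad\zeta+\sigma(e_i+e_{i'}),\qquad1\le i\le i'\le m.\tag{4.8}$$

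For each point $\zeta'$ in (4.8), take a plane through the origin containing $v$ and $\zeta'$. The value $\tilde q_j(\zeta')$ is $h_j(\zeta')-h_j(0)$ divided by the quadratic part of $h_j$ at $v$, which is at least $B^{-2}$. It is therefore a known function of $\kappa_j^*$, with a moderate Lipschitz constant within distance $1/\mathrm{poly}$. In particular, the $\kappa_j^*$ are separated by $1/\mathrm{poly}$.

Apply Lemma 4.2 in each of these $O(m^2)$ planes, with $\delta=\eta/\mathrm{poly}$. It yields the unordered values $\tilde q_j(\zeta')$ to within $\delta\cdot\mathrm{poly}$. Sorting labels them consistently. Finite differences over (4.8) then give the coefficients of each $\tilde q_j$, and hence $\theta_j$, to within $\delta\cdot\mathrm{poly}\le\eta$.

The failure probabilities for the origin, for $\zeta$ and for the moments can be made to total less than $0.05$. The changes for the normal case are given in Section 6.2. ∎

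## 5. A LOWER BOUND FOR UNKNOWN TAIL REGIONS

Theorem 4.1 allows arbitrary tails beyond a known boundary, and truncation at an unknown one. Theorem 3.1 allows arbitrary tails beyond an unknown boundary, but gives no bound on computation. The next result shows that this difference is real for a broad class of algorithms.

A *statistical query* of tolerance $\tau$ specifies a function with values in $[-1,1]$, and receives its expectation under $P$ to within $\tau$. We use the following result of Diakonikolas, Kane, and Stewart (2017); see also Diakonikolas and Kane (2023, Chapter 8).

Given a law $A$ on the line and a unit vector $v$, let $P_v$ have law $A$ along $v$ and be independently standard normal on $v^\perp$. For every $K$ there is $K'$ with the following property. Suppose that $A$ is fixed, matches the first $K'$ moments of $N(0,1)$, and has finite $\chi^2$-divergence from it. Then, for large $m$, distinguishing $N(0,I)$ from $P_v$ with $v$ unknown, with success probability $\frac23$, requires $2^{m^{\Omega(1)}}$ queries or a query of tolerance at most $m^{-K}$.

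THEOREM 5.1. *Consider the distributions which coincide with $N(\mu,I)$, $|\mu|\le1$, on an unknown slab of probability at least $0.99$. For every $K$ there is $\eta>0$ such that, for large $m$, estimating $\mu$ to within $\eta$ with probability $\frac23$ requires $2^{m^{\Omega(1)}}$ statistical queries or a query of tolerance at most $m^{-K}$.*

*Proof.* Take the function equal to $\phi(t-3\eta)$ on $(-3,3)$ and to $\phi(t)$ elsewhere. Its moments of orders $0,\dots,K'$ differ from the normal moments by $O(\eta)$. The Gram matrix of $1,t,\dots,t^{K'}$ on $[3,4]$ is invertible. Hence these differences can be cancelled by adding, on $[3,4]$, a polynomial with coefficients $O(\eta)$.

For small $\eta$ the result is a probability density $A$ with bounded ratio to $\phi$. The law $P_v$ coincides with $N(3\eta v,I)$ on $\{|v'x|<3\}$, which has probability greater than $0.99$. An estimate with error at most $\eta$ distinguishes it from $N(0,I)$. ∎

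## 6. APPENDIX: PROOF OF LEMMA 4.2

### 6.1. Normal Scale Mixtures.

By (4.6) and the moderate bounds on all coefficients and moments, the grid point nearest to $\kappa^*$ is accepted, with $u=u^*$.

Now let $\kappa$ be accepted with some admissible $u$, so that

$$|\Psi_{\beta\gamma}(\kappa,u)|\le2\xi\quad\text{for all }\beta,\gamma.\tag{6.1}$$

It suffices to show that each $\kappa_j^*$ is within $\delta$ of some $\kappa_i$, since the separation then makes the correspondence one-to-one. Suppose, on the contrary, that $|\kappa_i-\kappa_1^*|>\delta$ for all $i$.

*Step 1: Removal of the other components.* Form the operator (2.4) from the $k$ quadratics of $\kappa+t$, followed by the true quadratics $h_2,\dots,h_k$. It has $N'$ factors and can be written as $E_0D_{\kappa+t}$, with $E_0$ independent of $t$. For every $t$ it annihilates $\phi_{j,s}$ for $j\ge2$. So therefore does each coefficient $E_0D_{\kappa,\alpha}$.

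*Step 2: The coordinate of the first component.* Let $h_1=|w|^2+(\text{a function of }y)$. By (A3), this change of coordinate and its inverse are moderate. Write the $i$th factor in the form (2.3) with respect to $w$, apart from its additive constant, and call the coefficients $a_i'$, $b_i'$, $c_i'$. They are moderate. The numbers $a_i'$ and $c_i'$ are constant, while $b_i'=b_i'(y,t)$ is real-affine.

Set $y=0$ and $t=0$, and let $h$ be the quadratic of this factor. Modulo constants,

$$\omega(h_1)\,h-c_i'h_1=\operatorname{Re}(a_i'w^2)+2\operatorname{Re}\{b_i'(0,0)w\}.$$

Suppose that $|a_i'|$ and $|b_i'(0,0)|$ are at most $\epsilon$. Comparing coefficients of $|z|^2$ gives $|c_i'-\omega(h_1)|\le\epsilon\cdot\mathrm{poly}$. The other coefficients then show that the pair $(a,b)$ of $h$ is within $\epsilon\cdot\mathrm{poly}$ of $\kappa_1^*$. But this pair is one of the $\kappa_i$ or one of $\kappa_2^*,\dots,\kappa_k^*$. Hence, with $\tau_0=\delta/\mathrm{poly}<1$,

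$$\max\{|a_i'|,|b_i'(0,0)|\}\ge\tau_0\quad\text{for every }i.\tag{6.2}$$

*Step 3: The highest mode.* Let $0<\tau'<\tau\le\tau_0$ be such that no $|a_i'|$ lies in $[\tau',\tau)$. These numbers are chosen in Step 5. Put $I=\{i:|a_i'|\ge\tau\}$ and $M=N'+|I|$. Let $E=\Pi E_0$, with $\Pi$ as in Lemma 2.2 for the coordinate $w$. Define

$$V(y,t)=\prod_{i\in I}a_i'\prod_{i\notin I}b_i'(y,t)=\sum_\alpha t^\alpha V_\alpha(y),\qquad U(x)=\sum_\alpha u_\alpha(x)V_\alpha(y).$$

The polynomial $U$ is moderate. By (4.4) and (6.2),

$$|U(0)|=|V(0,0)|\ge\tau^{N'}.\tag{6.3}$$

As a function of $w$, the density $\phi_{1,s}$ is proportional to $\exp(-\lambda_s|w|^2)$. Here $\lambda_s>0$ for all $s$, and $\lambda_s\ge1/(2B^2)$ for $s\le B$. Thus $\bar\partial_w^{N'}\phi_{1,s}=(-\lambda_sw)^{N'}\phi_{1,s}$. Apply Lemma 2.2, compare coefficients of $t^\alpha$, and sum against $u_\alpha$. This gives

$$\sum_\alpha u_\alpha ED_{\kappa,\alpha}\phi_{1,s}=\lambda_s^{N'}Uw^M\phi_{1,s}+F'\phi_{1,s}.\tag{6.4}$$

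The operator $F'$ has order at most $N'$ and does not depend on $s$. Each of its terms contains some $a_i'$ with $i\notin I$, so $F'/\tau'$ is moderate.

*Step 4: Positivity.* Put

$$J=\sum_\alpha\int(ED_{\kappa,\alpha})^*\big(u_\alpha\bar U\bar w^MQ^r\chi\big)\,dP.$$

Write $E=\sum_{|\gamma|\le5N'}f_\gamma\nabla^\gamma$, where the $f_\gamma$ are moderate polynomials of degree at most $5N'$. The polynomial $f_\gamma\bar U\bar w^MQ^r$ is moderate, and its degree is at most

$$5N'+\{(\ell+1)r+N'\}+2N'+\ell r=(2\ell+2)r.$$

Expanding it in monomials expresses $J$ as a combination of the $\Psi_{\beta\gamma}(\kappa,u)$ with moderate coefficients. By (6.1), $|J|\le\xi\cdot\mathrm{poly}$.

On the other hand, $ED_{\kappa,\alpha}$ has order less than $r$, so (4.3) applies. By Step 1 only the first component contributes. By (6.4),

$$J=\int\lambda_s^{N'}\int_S|U|^2|w|^{2M}Q^r\chi\,\phi_{1,s}\,dx\,dH_1(s)+J',\tag{6.5}$$

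and the bound following (4.3) gives $|J'|\le\tau'\cdot\mathrm{poly}$.

The integrand in (6.5) is nonnegative, since $r$ is even. For each $s\in[1/B,B]$, (4.1) shows that

$$|U|\ge|U(0)|/\mathrm{poly},\qquad|w|\ge1/\mathrm{poly},\qquad|Q|\ge1/\mathrm{poly}$$

outside a set of $\phi_{1,s}$-mass at most $1/(4B^2)$. By (4.2) and (A4), the set of pairs $(x,s)$ with $x\in S$, $\chi(x)=1$, $s\in[1/B,B]$ and all three inequalities has mass at least $1/(4B)$. With (6.3), we obtain

$$\frac{\tau^{2N'}}T-T\tau'\le|J|\le T\xi\tag{6.6}$$

for a moderate $T\ge2$ which does not depend on $\tau$, $\tau'$ or $\xi$.

*Step 5: Choice of the gap.* Define $\tau_{l+1}=\tau_l^{2N'}/(2T^2)$. One of the $N'+1$ disjoint intervals $[\tau_{l+1},\tau_l)$, $0\le l\le N'$, contains no $|a_i'|$. Take it as $[\tau',\tau)$. The left side of (6.6) then equals $T\tau_{l+1}$, and so

$$\xi\ge\tau_{N'+1}\ge\{\delta/(mB)\}^{c'},$$

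with $c'$ depending only on $k$ and $\ell$. This is a contradiction when $c>c'$. ∎

### 6.2. The Normal Case.

Here lines replace planes. Let $y=(x_2,\dots,x_m)$, and write

$$\phi_j=\phi_{j,1}=\exp\{-\tfrac12a_jx_1^2+b_j(y)x_1+(\text{a function of }y)\}.$$

Put $\kappa_j^*=(a_j,b_j(0))\in\mathbb R^2$, and let candidates range over moderate real pairs. Define

$$G_{(a,b)}=\partial_1+ax_1-b,\qquad D_\kappa=G_{\kappa_k}^{2^{k-1}}\cdots G_{\kappa_2}^2G_{\kappa_1}.$$

For any polynomial $f$,

$$G_{(a,b)}(f\phi_j)=\big\{\partial_1f+(a-a_j)x_1f+(b_j(y)-b)f\big\}\phi_j.\tag{6.7}$$

Each factor raises the degree of $f$ in $x_1$ by at most one. The true factor $G_j=G_{(a_j,b_j(y))}$ simply differentiates $f$. Hence $G_j^{d+1}$ removes the $j$th component after any $d$ factors have acted on it.

Define (4.5) with this $D_\kappa$ and $t\in\mathbb R^k$, keeping the same cutoff and degree bounds. Then (4.6) holds. Step 1 holds on continuing the product with $G_2,\dots,G_k$ and doubling the exponents. There are $2^{2k-1}-1\le N'$ factors.

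For each factor let $a_i'$ and $b_i'$ be the coefficients of $x_1f$ and $f$ in (6.7), with $j=1$. Then (6.2) is immediate. In Step 3 take $\Pi=G_1^{|I|}/|I|!$. Among the products containing no $a_i'$ with $i\notin I$, the only one of degree at least $|I|$ in $x_1$ is $Vx_1^{|I|}$. Thus (6.4) holds with main term $U\phi_1$. Steps 4 and 5 apply with $w$ and $\lambda_s$ replaced by $1$, and Lemma 4.2 follows.

In Section 4.3 use $\tilde q_j=q_{\theta_j}-q_{\theta_j}(0)$, and take the $x_1$-axis through $\zeta'$. Then $\tilde q_j(\zeta')=a_j|\zeta'|^2-2b_j(0)|\zeta'|$. No normalization is involved, so the covariance matrices themselves are recovered.

Finally, let $S=\mathbb R^m$ and $Q=1$, and use the line through $\zeta$. Repeat Steps 1–5 without the candidate factors, with $u_0=1$ and $\delta=1/\mathrm{poly}$. The lower bound in (6.6) supplies, for each $j$, a moderate combination $\psi_j$ of the functions $x^{\beta'}\nabla^{\gamma'}\chi$ such that

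$$\int\psi_j\phi_i=0\quad(i\ne j),\qquad\Big|\int\psi_j\phi_j\Big|\ge1/\mathrm{poly}.$$

The linear map from $(\pi_1,\dots,\pi_k)$ to the moments (4.7) therefore has a left inverse of moderate norm. Estimate the means and covariances to within $\eta/\mathrm{poly}$. The fitted normal laws are then within $\eta/\mathrm{poly}$ of the true ones in total variation, so simulation from them estimates the matrix of this map to within $\eta/\mathrm{poly}$, with failure probability below $0.05$. Least squares gives the weights to within $\eta$. This completes the proof of Theorem 4.1. ∎
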